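# The Cost of Scoring Clustered Regressions One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression models are usually compared through a score, such as delete-cluster cross-validation, computed from each model's own regressors and residuals. This paper asks whether anything is lost by scoring models one at a time. We study least squares under one-way clustering, with an unknown mean, unstructured within-cluster covariances, cluster leverage at most $h<1$, and moment and rate conditions of the kind used in optimality theory. A selection rule is evaluated by the worst-case asymptotic ratio of its mean squared error to that of the best candidate, over candidate sets which need not be nested. We obtain three exact constants. The best ratio over all rules is $(1+h)/(1-h)$, attained by comparing models in pairs. The best ratio over all residual scores is strictly larger for every $h\in(0,1)$, and grows like $2/(1-h)^2$ as $h\to1$. The ratio of delete-cluster cross-validation is $(1-h)^{-3}$. Adding one term, available from the jackknife, lowers this to $(1+h^2)/(1-h)^2$.

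## 1 Introduction

Applied researchers commonly estimate several regressions separately, read a criterion from the output of each, and keep the one with the smallest value. For clustered samples, Hansen (2025) justifies this practice. He shows that delete-cluster cross-validation (CCV) asymptotically attains the smallest mean squared error (MSE) among the candidates, provided that cluster leverage tends to zero.

Leverage does not vanish when there are few clusters, when a regressor varies mainly in a few clusters, or when the number of regressors is proportional to the sample size. We ask whether it is then still enough to look at one regression at a time, perhaps with a better criterion than CCV.

In the worst case it is not. Call a criterion a *residual score* if it is a function of a model's own regressors and residuals. Bound cluster leverage by $h$, and impose the moment and rate conditions of Assumption 1 below. Then the best worst-case ratio of selected to optimal MSE is $(1+h)/(1-h)$. The best ratio for a residual score is

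$$
s(h)=\begin{cases}\dfrac{1+\sqrt{1-h^2}+2h}{1+\sqrt{1-h^2}-2h}, & 0<h\le 1/\sqrt2,\\[3mm] \dfrac{2h^2}{(1-h)^2}-1, & 1/\sqrt2\le h<1,\end{cases}\tag{1}
$$

which is strictly larger. The ratio for CCV is $(1-h)^{-3}$. As $h\to1$ these constants have poles of order one, two, and three. The first two lower bounds use non-nested models. The third holds for nested models.

Optimality of cross-validation under vanishing leverage is due to Li (1987) and Andrews (1991). Deleting whole clusters was proposed by Rice and Silverman (1991) and analyzed for penalized splines by Xu and Huang (2012), again with vanishing leverage. For independent observations, Arlot (2008) shows that cross-validation with a fixed number of folds can be suboptimal. Baraud, Giraud, and Huet (2009) give oracle inequalities for large models with a common unknown variance. Anatolyev (2021) constructs a heteroskedastic Mallows criterion for many regressors, and Leeb (2008) treats out-of-sample loss. To our knowledge, this literature neither determines the best constant at a given leverage nor separates scores from general rules.

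Variance estimation at high leverage is studied by Cattaneo, Jansson, and Newey (2018) and Kline, Saggio, and Sølvsten (2020). Chen (2026) characterizes which covariances are identified from the residuals of a correctly specified regression. Here the models may be misspecified, so omitted signal must also be separated from noise. This resembles the diagonal-plus-low-rank problem of Saunderson, Chandrasekaran, Parrilo, and Willsky (2012).

We borrow three general ideas: selection by pairwise tests from Birgé (2006), the construction of tests by convex duality from Goldenshluger, Juditsky, and Nemirovski (2015), and the comparison of classes of procedures by their best approximation factors from Bousquet, Kane, and Moran (2019).

Section 2 describes the setting. Sections 3, 4, and 5 treat general rules, residual scores, and cross-validation, respectively. Section 6 considers balanced designs, and Section 7 concludes. The Appendix contains the matrix inequalities behind the results, followed by the proofs of the theorems.

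## 2 Clustered Regression

There are $n$ observations in $G$ known clusters. We condition on the regressors and write

$$
Y=\mu+e,\qquad \mathbb E[e]=0,\qquad \mathbb E[ee']=\Sigma=\operatorname{diag}\{\Sigma_1,\dots,\Sigma_G\}.
$$

No functional form is imposed on $\mu$ or on the blocks $\Sigma_g$.

The candidates form a finite list. Model $m$ has regressor matrix $X(m)$ of rank $k(m)\ge1$, projection matrix $P(m)$, annihilator $M(m)=I-P(m)$, and residuals $\widehat u(m)=M(m)Y$. Its mean squared error is

$$
\mathrm{MSE}(m)=\mathbb E\|P(m)Y-\mu\|^2=\mu'M(m)\mu+\operatorname{tr}(P(m)\Sigma).
$$

Let $m_*$ minimize the MSE, and set $Q_n=\mathrm{MSE}(m_*)$.

Let $\mathcal D(A)$ retain the diagonal cluster blocks of a matrix $A$ and replace the other blocks by zero. Write $D(m)=\mathcal D(P(m))$, with blocks $P_g(m)$. The *leverage* of model $m$ is $\|D(m)\|=\max_g\|P_g(m)\|$.

We write $\|A\|$, $\|A\|_F$, and $\|A\|_*$ for the spectral, Frobenius, and nuclear norms, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ for a random variable. Inequalities between symmetric matrices refer to the positive semi-definite order. The positive and negative parts of a symmetric matrix are $A_+$ and $A_-$, and $|A|=A_++A_-$.

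Fix $h\in(0,1)$ and $r\ge1$. Everything else may vary along a sequence of problems with $n\to\infty$.

**Assumption 1**

1. *The errors are independent across clusters, and $Q_n>0$.*
2. *$\|D(m)\|\le h$ for all $m$.*
3. *For some $\lambda_n<\infty$, all vectors $a$, and all symmetric matrices $B$,*
$$\|a'e\|_{2r}\le\lambda_n^{1/2}\|a\|,\qquad \|e'Be-\operatorname{tr}(B\Sigma)\|_{2r}\le\lambda_n\|B\|_F.$$
4. *With $\tau_n=\max\{\lambda_n,\ \lambda_n^2\max_m k(m)/\mathrm{MSE}(m)\}$,*
$$\eta_n=\sum_m\left(\frac{\tau_n}{\mathrm{MSE}(m)}\right)^r\to0 .$$

Assumption 1.2 replaces vanishing leverage. For fixed regressors, Assumptions 1.3 and 1.4 follow from the conditions of Hansen (2025). If the errors have bounded $4r$th moments and $N_n$ is the largest cluster size, his Lemmas 1–3 give $\lambda_n=O(N_n)$. If also $\lambda_{\min}(\Sigma)$ is bounded away from zero and $k(m)\ge Am^\phi$ with $\phi r>1$, then $\eta_n=O(N_n^{2r}/Q_n^{r-1/\phi})$. He assumes that this last ratio vanishes.

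Alternatively, suppose that $e$ is a linear transformation of independent standardized variables with bounded $4r$th moments. Then the inequalities of Whittle (1960) give $\lambda_n=O(\|\Sigma\|)$ for any cluster sizes. In particular, $G$ may be fixed.

A *selection rule* $\widehat m$ is a measurable, possibly randomized, function of $Y$, the cluster labels, and all the matrices $X(m)$. Its *worst-case ratio* is

$$
\rho(\widehat m)=\inf\left\{c:\ \mathbb P[\mathrm{MSE}(\widehat m)>cQ_n]\to0\text{ for every sequence satisfying Assumption 1}\right\}.
$$

Asymptotic optimality corresponds to $\rho=1$.

## 3 Pairwise Selection

Set $\kappa=h/(1-h)$. For each ordered pair of models $(m,l)$, let $H(m,l)$ be the symmetric matrix of smallest Frobenius norm which satisfies

$$
-\kappa M(l)\le H-hI\le\kappa M(m),\tag{2}
$$

$$
-\kappa D(l)\le\mathcal D(H)-2D(m)\le\kappa D(m).\tag{3}
$$

This semidefinite program involves only the design. Lemma 3 shows that it is feasible under Assumption 1.2. One may always take $h$ to be the largest observed leverage.

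Define the assessment of model $m$ against rival $l$ by

$$
S(m,l)=Y'\left(M(m)+H(m,l)-hI\right)Y.
$$

This is a Mallows-type criterion whose penalty depends on the rival. The pairwise criterion is the worst assessment of $m$ against a rival which it does not beat:

$$
\mathrm{PC}(m)=\max\{S(m,l):\ l\text{ satisfies }S(m,l)\ge S(l,m)\}.
$$

The choice $l=m$ is always allowed. Let $\widehat m_{\mathrm{PC}}$ minimize $\mathrm{PC}(m)$.

**Theorem 1** *Under Assumptions 1.1–1.3, for every $0<\delta<1/2$,*

$$
\mathbb P\left[\frac{\mathrm{MSE}(\widehat m_{\mathrm{PC}})}{Q_n}>\frac{1}{1-2\delta}\cdot\frac{1+h}{1-h}\right]\le2\left(\frac{11}{(1-h)\delta}\right)^{2r}\eta_n .
$$

*Hence $\rho(\widehat m_{\mathrm{PC}})\le(1+h)/(1-h)$.*

**Theorem 2** *Every selection rule has $\rho\ge(1+h)/(1-h)$. This holds even with two models and independent normal errors. If $h=a/G$ for integers $1\le a<G$, it also holds over sequences with exactly $G$ clusters.*

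Theorems 1 and 2 identify the best possible constant. It is the factor in the final prediction error of Akaike (1970), with maximal cluster leverage in place of $k/n$.

The obstacle in Theorem 2 is that an irregular mean can imitate noise. Theorem 1 rests on a sharp limit to this imitation. Suppose that a second moment matrix has two decompositions $K+\Sigma=\widetilde K+\widetilde\Sigma$ into signal and block-diagonal noise. Inequality (6) in the Appendix shows that, for any two models with leverage at most $h$,

$$
(1-h)\|\Sigma-\widetilde\Sigma\|_*\le\operatorname{tr}\left(M(m)K+P(m)\Sigma\right)+\operatorname{tr}\left(M(l)\widetilde K+P(l)\widetilde\Sigma\right).
$$

Thus if each decomposition admits a model with small MSE, the two noise covariances must be close.

## 4 Residual Scores

A *residual score* is a measurable real function of $X(m)$, $\widehat u(m)$, and the cluster labels. The associated rule minimizes the score, with ties going to the smallest index. Examples include delete-one cross-validation, CCV, generalized cross-validation, AIC, and BIC. Another is the Mallows criterion computed with a model's own cluster-robust covariance matrix. The definition excludes criteria which use fitted values or take a variance estimate from another model.

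**Theorem 3** *Every residual score has $\rho\ge s(h)$, with $s(h)$ given by (1). This holds even with two models and independent normal errors. There is a residual score, quadratic in the residuals, with $\rho=s(h)$.*

The optimal score is $\widehat u(m)'(I+2N(m))\widehat u(m)$. Here $N(m)$ is the symmetric matrix of smallest Frobenius norm satisfying

$$
0\le N\le\nu M(m),\qquad D(m)\le\mathcal D(N)\le(1+\nu)D(m),\qquad \nu=\frac{s(h)-1}{2}.\tag{4}
$$

Theorem 3 shows that no residual score attains the constant of Theorem 1. On the first branch of (1), we have $s(h)=(1+\bar h)/(1-\bar h)$ with $\bar h=2h/(1+\sqrt{1-h^2})>h$. On the second, $s(h)>(1+h)/(1-h)$ is equivalent to $h^2+h>1$, which holds there.

The reason is that a regression mixes the errors of high-leverage and low-leverage observations. A large variance at the former can generate the same residuals as a small variance at the latter, although the effects on MSE are very different. A score cannot tell these cases apart. A pairwise rule can also use the rival's regressors and residuals.

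## 5 Cross-Validation

The delete-cluster prediction errors are $\widetilde u_g(m)=(I-P_g(m))^{-1}\widehat u_g(m)$. We consider CCV and a modification:

$$
\mathrm{CCV}(m)=\sum_{g=1}^G\|\widetilde u_g(m)\|^2,\qquad
\mathrm{CCV}^+(m)=\mathrm{CCV}(m)+\sum_{g=1}^G\|\widetilde u_g(m)-\widehat u_g(m)\|^2 .
$$

The added term measures how much each cluster's fitted values change when that cluster is deleted. It requires no further regressions.

**Theorem 4** *The worst-case ratios are*

$$
\rho(\widehat m_{\mathrm{CCV}})=\frac1{(1-h)^3},\qquad\rho(\widehat m_{\mathrm{CCV}^+})=\frac{1+h^2}{(1-h)^2}.
$$

*Both values are unchanged if attention is restricted to two nested models and independent normal errors.*

CCV can overstate squared bias by the factor $(1-h)^{-2}$. It can also understate variance by the factor $1-h$, because a noisy, influential cluster never contributes to its own prediction. The added term removes the second effect.

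**Table 1: Exact Worst-Case Ratios**

| $h$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Best rule (PC) | 1.222 | 1.667 | 3 | 7 | 19 |
| Best residual score | 1.223 | 1.681 | 3.309 | 17 | 161 |
| $\mathrm{CCV}^+$ | 1.247 | 1.889 | 5 | 25 | 181 |
| CCV | 1.372 | 2.370 | 8 | 64 | 1000 |

Table 1 evaluates the four formulas. At low leverage the restriction to scores costs little, as the first two rows differ by $O(h^3)$. The first three rows equal $1+2h+O(h^2)$, while CCV gives $1+3h+O(h^2)$. As $h\to1$, the ratio of the third row to the second tends to one, but the ratio of the second to the first diverges.

## 6 Balanced Designs

With $G$ clusters, leverage is at least $1/G$. It equals $1/G$ when the design is *balanced*, meaning that for each model $X_g(m)'X_g(m)$ does not depend on $g$.

**Theorem 5** *Fix $G\ge2$, and restrict attention to balanced sequences with $G$ clusters which satisfy Assumption 1. The best worst-case ratio over all rules is $(G+1)/(G-1)$. It is attained by the residual score*

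$$
\sum_{g=1}^G\widehat u_g(m)'\left(I+\frac{2G}{G-1}P_g(m)\right)\widehat u_g(m).
$$

Thus a fixed number of clusters prevents asymptotic optimality, however large the clusters become. The additional cost of scoring models separately arises only in unbalanced designs.

## 7 Conclusion

We have computed the worst-case cost of non-vanishing leverage for arbitrary selection rules, for residual scores, and for delete-cluster cross-validation. Part of the cost is unavoidable. A further part comes from scoring models one at a time, and the rest comes from the form of CCV.

The results concern selection of a single least squares model under in-sample MSE. We have not determined the best constants when the candidates must be nested. The pairwise rule requires a semidefinite program for each pair of models, whereas $\mathrm{CCV}^+$ is essentially free. Our comparisons are worst-case comparisons, and do not imply that either improves on CCV in every problem.

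## 8 Appendix

### 8.1 Trace Inequalities

We use two standard facts about symmetric matrices. The first is $\operatorname{tr}|\mathcal D(A)|\le\operatorname{tr}|A|$. The second is $\||A|-|B|\|_F\le\|A-B\|_F$. It follows from

$$
\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2(x_i'y_j)^2,
$$

where $(a_i,x_i)$ and $(b_j,y_j)$ are the eigenpairs of $A$ and $B$.

**Lemma 1** *Let $K,\widetilde K\ge0$ and $C=K-\widetilde K$. If $0\le A\le I$ and $0\le\widetilde A\le I$, then*

$$
\operatorname{tr}\left(A(|C|-K)\right)+\operatorname{tr}\left(\widetilde A(|C|-\widetilde K)\right)\le\operatorname{tr}|C|.
$$

The next result is due to Fuchs and Caves (1995). We include its short proof.

**Lemma 2** *For any matrices $U$ and $V$ with $n$ rows, there is an orthonormal basis $x_1,\dots,x_n$ with $\sum_i\|U'x_i\|\|V'x_i\|=\|U'V\|_*$.*

**Proof of Lemma 1.** Replacing $K$ by $K+\varepsilon I$ and taking limits, we may assume that $C$ is invertible. Set $W=|C|$ and $J=W^{-1}C$. Then $J$ is symmetric, $J^2=I$, and $JWJ=W$.

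The matrices $K_0=W^{-1/2}KW^{-1/2}$ and $\widetilde K_0=W^{-1/2}\widetilde KW^{-1/2}$ have difference $J$, so their sum is positive definite. Hence $K_0=B\Lambda B'$ and $\widetilde K_0=B(I-\Lambda)B'$ for some invertible $B$ and diagonal $\Lambda$, with entries $\ell_i\in[0,1]$ different from $1/2$.

Multiply the $i$th column of $B$ by $|2\ell_i-1|^{1/2}$. Collect the columns with $\ell_i>1/2$ in $U$, and the others in $V$. Then

$$
UU'\le K_0,\qquad VV'\le\widetilde K_0,\qquad J=UU'-VV'.
$$

Since $[U,V]$ is invertible and $J^{-1}=J$, inverting the last identity gives $U'JU=I$, $V'JV=-I$, and $U'JV=0$.

Let $\Pi$ and $\widetilde\Pi$ be the orthogonal projections onto the ranges of $U$ and $V$. Since $U'U\ge U'JU=I$, we have $\Pi\le UU'\le K_0$. Similarly $\widetilde\Pi\le\widetilde K_0$. The range of $V$ is the orthogonal complement of the range of $JU$, so $I-\widetilde\Pi=J\Pi J$.

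Now $|C|-K\le W^{1/2}(I-\Pi)W^{1/2}$, and the right side is positive semi-definite. The first trace in the lemma is therefore at most $\operatorname{tr}(W(I-\Pi))$. In the same way the second is at most $\operatorname{tr}(WJ\Pi J)=\operatorname{tr}(W\Pi)$. These bounds sum to $\operatorname{tr}W$. ■

**Proof of Lemma 2.** Set $A=UU'+\varepsilon I$, $B=VV'$, and

$$
R=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}.
$$

Then $R\ge0$ and $RAR=B$. An orthonormal eigenbasis of $R$ therefore satisfies

$$
\sum_i(x_i'Ax_i)^{1/2}(x_i'Bx_i)^{1/2}=\operatorname{tr}(RA)=\|A^{1/2}B^{1/2}\|_*.
$$

Let $\varepsilon\to0$ along a subsequence on which the bases converge. The right side tends to $\|U'V\|_*$. ■

### 8.2 Intermediate Results

**Lemma 3** *Under Assumption 1.2, constraints (2)–(3) have a solution with*

$$
\|H\|_F\le\frac{2}{1-h}\left(\sqrt{k(m)}+\sqrt{k(l)}\right).
$$

**Proof.** Write $P,M,D$ for the matrices of model $m$, and $\widetilde P,\widetilde M,\widetilde D$ for those of model $l$. Set $\sigma=\sqrt{k(m)}+\sqrt{k(l)}$.

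Let $\Theta$ be the compact convex set of quadruples $(K,\widetilde K,\Omega,\widetilde\Omega)$ of positive semi-definite matrices with total trace one, where $\Omega$ and $\widetilde\Omega$ are block diagonal. Constraints (2)–(3) state that

$$
\begin{aligned}
L={}&\operatorname{tr}(K(H-hI-\kappa M))+\operatorname{tr}(\widetilde K(hI-H-\kappa\widetilde M))\\
&+\operatorname{tr}(\Omega(H-2P-\kappa P))+\operatorname{tr}(\widetilde\Omega(2P-H-\kappa\widetilde P))
\end{aligned}
$$

is nonpositive on $\Theta$. The function $L$ is affine in $H$ and linear in the quadruple. By the minimax theorem, it suffices to find for each quadruple a symmetric $H$ with $\|H\|_F\le2\sigma/(1-h)$ and $L\le0$.

Set $C=K-\widetilde K$, $\Delta=C+\Omega-\widetilde\Omega$, and

$$
\Psi=\operatorname{tr}(MK)+\operatorname{tr}(\widetilde M\widetilde K)+\operatorname{tr}(P\Omega)+\operatorname{tr}(\widetilde P\widetilde\Omega).
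$$

Then

$$
L=\operatorname{tr}(H\Delta)+2\operatorname{tr}(P(\widetilde\Omega-\Omega))-h\operatorname{tr}C-\kappa\Psi.\tag{5}
$$

Let $\Delta_0=\mathcal D(\Delta)$ and $Z=\mathcal D(C)=\widetilde\Omega-\Omega+\Delta_0$. Both $\Delta_0$ and $C-Z=\Delta-\Delta_0$ have Frobenius norm at most $\|\Delta\|_F$.

We apply Lemma 1 twice. First take the pair $K,\widetilde K$ with weights $M,\widetilde M$. Together with the two standard facts, this gives

$$
\begin{aligned}
\operatorname{tr}(MK)+\operatorname{tr}(\widetilde M\widetilde K)&\ge\operatorname{tr}|C|-\operatorname{tr}((P+\widetilde P)|C|)\\
&\ge\operatorname{tr}|Z|-\operatorname{tr}((P+\widetilde P)|Z|)-\sigma\|\Delta\|_F .
\end{aligned}
$$

Next take the block-diagonal pair $\Omega+(\Delta_0)_-$ and $\widetilde\Omega+(\Delta_0)_+$, whose difference is $-Z$, with weights $D/h$ and $\widetilde D/h$. This gives

$$
\operatorname{tr}(P\Omega)+\operatorname{tr}(\widetilde P\widetilde\Omega)\ge\operatorname{tr}((P+\widetilde P)|Z|)-h\operatorname{tr}|Z|-\sigma\|\Delta\|_F .
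$$

Adding the two bounds,

$$
\Psi\ge(1-h)\operatorname{tr}|Z|-2\sigma\|\Delta\|_F.\tag{6}
$$

Since $\|2D-hI\|\le h$, we also have

$$
2\operatorname{tr}(P(\widetilde\Omega-\Omega))-h\operatorname{tr}C=\operatorname{tr}((2D-hI)Z)-2\operatorname{tr}(P\Delta_0)\le h\operatorname{tr}|Z|+2\sigma\|\Delta\|_F .
$$

Substitution in (5) yields $L\le\operatorname{tr}(H\Delta)+2\sigma\|\Delta\|_F/(1-h)$. Take $H$ to be the negative multiple of $\Delta$ with Frobenius norm $2\sigma/(1-h)$, or $H=0$ if $\Delta=0$. ■

The proof of the next lemma extends the argument of Fuchs and van de Graaf (1999) for bounding trace distance by fidelity.

**Lemma 4** *Under Assumption 1.2, constraints (4) have a solution.*

**Proof.** Omit the index $m$, and set $\gamma=1+\nu$. If $h\le1/\sqrt2$, then $\nu=2h/(1-2h+\sqrt{1-h^2})$, and we set $\omega=\nu$. Otherwise $\gamma=h^2/(1-h)^2$, and we set $\omega=2h/(1-h)$. In both cases $\varphi=\omega/\nu$ lies in $(0,1]$, and substitution gives

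$$
\frac\omega h-\frac{\omega^2}{4\gamma}=1+\omega,\qquad\gamma\varphi^2=\varphi^2+\omega\varphi\le1+\omega.\tag{7}
$$

The null space of $D$ is spanned by vectors supported on single clusters, and $P$ annihilates these vectors. We set $N=0$ on this space and work on its orthogonal complement. Thus we may assume that $D$ is invertible.

The maximum of $\operatorname{tr}(NZ)$ over $0\le N\le\nu M$ is $\nu\operatorname{tr}(MZM)_+$. By the minimax theorem, as in Lemma 3, it suffices to prove

$$
\nu\operatorname{tr}(MZM)_+\ge\operatorname{tr}(D\widetilde\Omega)-\gamma\operatorname{tr}(D\Omega),\qquad Z=\widetilde\Omega-\Omega,\tag{8}
$$

for all block-diagonal $\Omega,\widetilde\Omega\ge0$.

Set $\bar Z=D^{1/2}ZD^{1/2}$, $A=D^{-1/2}(\bar Z_+)^{1/2}$, and $B=D^{-1/2}(\bar Z_-)^{1/2}$. These matrices are block diagonal, with $Z=AA'-BB'$ and $B'DA=0$. Moreover, $\|PB\|_F^2=\operatorname{tr}\bar Z_-\le\operatorname{tr}(D\Omega)$. Hence

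$$
\|PA\|_F^2-\gamma\|PB\|_F^2=\operatorname{tr}(DZ)-\nu\|PB\|_F^2\ge\operatorname{tr}(D\widetilde\Omega)-\gamma\operatorname{tr}(D\Omega).\tag{9}
$$

Write $A=U+F$, where $F$ is obtained by projecting the columns of $A$ orthogonally onto the range of $B$. Then $U$ and $F$ are block diagonal and $F'DA=0$. It follows that

$$
\|PU\|_F^2=\|PA\|_F^2+\|PF\|_F^2,\qquad\operatorname{tr}(U'PA)=\|PA\|_F^2,\qquad\|PU\|_F^2\le h\|U\|_F^2.\tag{10}
$$

Set $V=[B,\varphi F]$, so that $U'V=0$. For any vector $x$ we have $\varphi\|U'x\|\le\|A'x\|+\|V'x\|$. Therefore

$$
\begin{aligned}
(x'Zx)_+&\ge\left(\|A'x\|^2-\|V'x\|^2\right)_+\\
&\ge\varphi\|U'x\|\left(\|A'x\|-\|V'x\|\right)\\
&\ge\varphi\left(x'UA'x-\|U'x\|\|V'x\|\right).
\end{aligned}
$$

Take the basis $x_i$ of Lemma 2 for $MU$ and $MV$, and sum this inequality over $x=Mx_i$. Since $\sum_i(x_i'MZMx_i)_+\le\operatorname{tr}(MZM)_+$, we obtain

$$
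\nu\operatorname{tr}(MZM)_+\ge\omega\operatorname{tr}(U'MA)-\omega\|U'MV\|_* .
$$

By $U'A=U'U$ and (10), we have $\operatorname{tr}(U'MA)\ge\|PU\|_F^2/h-\|PA\|_F^2$. Since $U'MV=-U'PV$,

$$
\omega\|U'MV\|_*\le\omega\|PU\|_F\|PV\|_F\le\frac{\omega^2}{4\gamma}\|PU\|_F^2+\gamma\|PB\|_F^2+\gamma\varphi^2\|PF\|_F^2 .
$$

Combining these bounds with (7) and (10),

$$
\begin{aligned}
\nu\operatorname{tr}(MZM)_+&\ge\|PA\|_F^2-\gamma\|PB\|_F^2+(1+\omega-\gamma\varphi^2)\|PF\|_F^2\\
&\ge\|PA\|_F^2-\gamma\|PB\|_F^2 .
\end{aligned}
$$

With (9), this proves (8). ■

For a symmetric matrix $W$ and a scalar $w$, expanding the quadratic form and using Assumption 1.3 gives

$$
\begin{gathered}
Y'WY=w\,e'e+\mu'W\mu+\operatorname{tr}((W-wI)\Sigma)+\xi,\\
\|\xi\|_{2r}\le2\lambda_n^{1/2}\|W\mu\|+\lambda_n\|W-wI\|_F.
\end{gathered}\tag{11}
$$

**Lemma 5** *Let Assumption 1 hold. Suppose that for constants $0<\alpha\le1\le\beta$ and all $m$,*

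$$
M(m)\le W(m)\le\beta M(m),\qquad\alpha D(m)\le\mathcal D(W(m))-I\le\beta D(m).
$$

*Set $c(m)=\mu'W(m)\mu+\operatorname{tr}((W(m)-I)\Sigma)$. Then*

$$
\max_m\frac{|Y'W(m)Y-e'e-c(m)|}{\mathrm{MSE}(m)}\xrightarrow[p]{}0,\tag{12}
$$

*and any minimizer $\widehat m$ of $Y'W(m)Y$ satisfies $\mathrm{MSE}(\widehat m)/Q_n\le\beta/\alpha+o_p(1)$.*

**Proof.** Omit the index $m$. Since $W=WM$, we have $\|W\mu\|\le\beta\,\mathrm{MSE}^{1/2}$. The matrix $W-M$ lies between $0$ and $(\beta-1)I$, and has trace at most $(\beta+1)k$. Thus $\|W-M\|_F\le\beta\sqrt k$ and $\|W-I\|_F\le(1+\beta)\sqrt k$.

The remainder in (11), with $w=1$, therefore satisfies $\|\xi\|_{2r}\le(1+3\beta)(\tau_n\mathrm{MSE})^{1/2}$. Markov's inequality, a union bound, and $\eta_n\to0$ give (12). The last claim follows because $\alpha\,\mathrm{MSE}(m)\le c(m)\le\beta\,\mathrm{MSE}(m)$. ■

Our lower bounds share three features. First, for integers $1\le a<b$ there is a $b\times b$ orthogonal projection whose diagonal entries all equal $a/b$. This is a case of the theorem of Horn (1954).

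Second, each construction has two models and $T\to\infty$ copies of a fixed block of observations. The errors are independent normal with bounded variances, $k(m)=O(T)$, and each MSE is of exact order $T$. Assumptions 1.3 and 1.4 then hold with $\lambda_n=O(1)$ and $\eta_n=O(T^{-r})$.

Third, the mean and regressors may be drawn at random, independently of the errors. Suppose that a rule fails with probability at least $p$, and that the required leverage and MSE bounds hold with probability tending to one. Then some realization satisfies those bounds and has conditional failure probability at least $p-o(1)$. Choosing one for each $T$ gives a nonrandom sequence.

### 8.3 Proof of Theorem 1

Fix $(m,l)$, write $H=H(m,l)$, and set $R=\max\{\mathrm{MSE}(m),\mathrm{MSE}(l)\}$. Apply (11) with $W=M(m)+H-hI$ and $w=1-h$. This gives

$$
S(m,l)=(1-h)e'e+c(m,l)+\xi(m,l),
$$

where

$$
c(m,l)=\mathrm{MSE}(m)+\mu'(H-hI)\mu+\operatorname{tr}((H-2P(m))\Sigma).
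$$

By (2)–(3),

$$
\mathrm{MSE}(m)-\kappa\,\mathrm{MSE}(l)\le c(m,l)\le(1+\kappa)\mathrm{MSE}(m).\tag{13}
$$

The matrix $B=H-hI+\kappa M(l)$ satisfies $0\le B\le\kappa(M(m)+M(l))\le2\kappa I$. Hence $\|B\mu\|^2\le2\kappa\,\mu'B\mu\le4\kappa^2R$, and

$$
\|W\mu\|\le(1+3\kappa)\sqrt R\le\frac{3\sqrt R}{1-h}.
$$

Lemma 3 gives $\lambda_n\|H-P(m)\|_F\le5\sqrt{\tau_nR}/(1-h)$. Thus $\|\xi(m,l)\|_{2r}\le11\sqrt{\tau_nR}/(1-h)$.

By Markov's inequality and a union bound, the event

$$
\max\{|\xi(m,m_*)|,|\xi(m_*,m)|\}\le\delta\,\mathrm{MSE}(m)\quad\text{for all }m
$$

fails with at most the probability stated in the theorem. Work on this event, and set $\bar Q=(1+2\kappa)Q_n/(1-2\delta)$.

Suppose that $S(m_*,l)\ge S(l,m_*)$. Then (13) gives

$$
(1+\kappa)Q_n+\delta\,\mathrm{MSE}(l)\ge(1-\delta)\mathrm{MSE}(l)-\kappa Q_n,
$$

so $\mathrm{MSE}(l)\le\bar Q$. Consequently

$$
\mathrm{PC}(m_*)\le(1-h)e'e+(1+\kappa)Q_n+\delta\bar Q.
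$$

Now let $m$ satisfy $\mathrm{MSE}(m)>\bar Q$. The preceding argument shows that $S(m,m_*)>S(m_*,m)$. Therefore

$$
\mathrm{PC}(m)\ge S(m,m_*)>(1-h)e'e+(1-\delta)\bar Q-\kappa Q_n .
$$

By the definition of $\bar Q$, the right sides of the last two displays are equal. Hence $m$ is not selected. Finally, $1+2\kappa=(1+h)/(1-h)$. ■

### 8.4 Proof of Theorem 2

Take a positive rational $t=a/G\le h$, and let $\Pi$ be a $G\times G$ projection with constant diagonal $t$. The sample has two panels, each consisting of $T$ copies of $\mathbb R^G$. Model $m\in\{1,2\}$ applies $\Pi$ to every copy in panel $m$ and fits zero on the other panel.

The clusters may be single observations. Alternatively, cluster $g$ may contain the $g$th coordinate of every copy. In either case the leverage is $t$.

Fix $0<\delta<1$. In state $m$, the means on panel $m$ are independent $N(0,1-\delta)$ and the errors there are $N(0,\delta)$. On the other panel the means are zero and the errors are $N(0,1)$. In both states $Y\sim N(0,I)$. Hence in one of the states $m$, the rule selects the other model $\bar m$ with probability at least $1/2$.

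In state $m$, the law of large numbers gives

$$
\frac{\mathrm{MSE}(m)}{GT}\xrightarrow[p]{}(1-\delta)(1-t)+\delta t,\qquad\frac{\mathrm{MSE}(\bar m)}{GT}\xrightarrow[p]{}1-\delta+t .
$$

Thus $\rho$ is at least the ratio of the second limit to the first. Let $\delta\to0$. Then take $t=h$ if $h$ is rational, and let $t\uparrow h$ otherwise. ■

### 8.5 Proof of Theorem 3

By Lemma 4, $N(m)$ exists. The matrix $W(m)=M(m)+2N(m)$ satisfies Lemma 5 with $\alpha=1$ and $\beta=s(h)$. This proves the upper bound.

For the lower bound, set $y=\min\{1-\sqrt{1-h^2},\,1-h\}/h$. Then $0<y<h$ and $h(1+y)\le1$, and substitution shows that

$$
s(h)=\frac{1+h-hy-hy^2}{1-h-hy+hy^2}.\tag{14}
$$

Fix a rational $0<t<h(1+y)$, an integer $J\ge1$, and $\delta>0$. Choose $d_0$ so that $d_j=t^jd_0$ is a positive integer for $j=0,\dots,J$. Every cluster will be a single observation.

*The design.* One copy consists of two panels. Each panel has levels $j=0,\dots,J$, with $d_j$ observations at level $j$. Choose an orthonormal basis for each level. For $j<J$, choose it so that the projection onto its first $d_{j+1}$ vectors has constant diagonal $t$. For $i\le d_0$, set $J_i=\max\{j:i\le d_j\}$.

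When discussing model $m\in\{1,2\}$, write $x_{ji}$ for the $i$th basis coordinate at level $j$ of panel $m$. Write $\bar x_{ji}$ for the same coordinate in the other panel $\bar m$.

In every copy, model $m$ has one *base regressor* for each $i$ and $j<J_i$. It has $x_{ji}=1$, $\bar x_{j+1,i}=-\sqrt y$, and all other coordinates zero. These regressors are orthogonal. They give each observation leverage $t/(1+y)$, $y/(1+y)$, or zero, all of which are below $h$.

The residual of any vector from the base regression is determined by the quantities

$$
\bar x_{0i},\qquad y^{-j/2}x_{ji}+y^{-(j+1)/2}\bar x_{j+1,i}\quad(0\le j<J_i),\qquad y^{-J_i/2}x_{J_i,i},\tag{15}
$$

since these all vanish exactly on the span of the base regressors.

Let $\chi$ be a vector with one entry $\chi_i$ for each $i$ in each copy. Define $a_m(\chi)$ by $\bar x_{0i}=\chi_i$, and define $b_m(\chi)$ by $x_{J_i,i}=y^{J_i/2}\chi_i$, with all other coordinates zero. Both vectors are orthogonal to the base regressors of model $m$.

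Model $m$ receives two additional regressors, $a_{\bar m}(\chi)$ and $b_{\bar m}(\chi)$, each extending over all copies. We call $\chi$ the *key* of model $m$.

*The two states.* Let $\psi$, $\chi$, $\zeta=(\zeta_{ji})$, and $v$ be independent arrays of standard normal variables, extending over all copies. In state $m$, model $m$ has key $\chi$, model $\bar m$ has key $\psi$, and

$$
\mu=a_m(\psi)+b_{\bar m}(\chi).
$$

The error is $\sqrt\delta\,v$, plus a vector with coordinates $y^{j/2}\zeta_{ji}$ on panel $m$ and zero on panel $\bar m$. The errors of different observations are independent.

Model $m$ absorbs $b_{\bar m}(\chi)$, and model $\bar m$ absorbs $a_m(\psi)$. For each model, subtract the absorbed term and $\sqrt\delta\,v$ from $Y$. List the quantities (15) for what remains, followed by that model's key. For each $i$ in each copy, the two lists are

$$
\begin{aligned}
\text{model }m:&\quad(\psi_i,\ \zeta_{0i},\dots,\zeta_{J_i,i},\ \chi_i),\\
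\text{model }\bar m:&\quad(\zeta_{0i},\dots,\zeta_{J_i,i},\ \chi_i,\ \psi_i).
\end{aligned}
$$

Let $z$ collect the lists for model $m$. Those for model $\bar m$ are then $Oz$, where $O$ shifts each list cyclically. The map $O$ preserves the distribution of $z$. Also $O^q=I$ for the even number $q=(J+3)!$, which does not depend on $T$.

*Failure of scores.* A model's lists, together with $v$, determine its regressors and residuals, by the same formula in both states. Write the scores as functions $\Phi_1$ and $\Phi_2$ of the lists, suppressing $v$.

In state 1, model 2 is selected exactly when $\Phi_2(Oz)<\Phi_1(z)$. In state 2, model 1 is selected exactly when $\Phi_1(Oz)\le\Phi_2(z)$. The chain

$$
\Phi_1(z)>\Phi_2(Oz)\ge\Phi_1(O^2z)>\cdots\ge\Phi_1(O^qz)=\Phi_1(z)
$$

is impossible, so at least one of its $q$ inequalities fails with probability at least $1/q$. Since $(O^jz,v)$ has the same distribution as $(z,v)$, there is a state $m$ in which model $m$ is selected with probability at least $1/q$.

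*Leverage and MSE.* After the base regressors are partialled out, the two additional regressors consist of $T$ independent and identically distributed normal blocks. Discard any linear combination which vanishes almost surely. The remaining Gram matrix, divided by $T$, converges to a positive definite limit. The largest squared row norm is $o_p(T)$. The additional regressors thus raise leverage by $o_p(1)$, and Assumption 1.2 holds with probability tending to one.

They change the variance term of the MSE by $O(1)$. They change the bias term by $O_p(1)$, because each model's omitted signal is independent of its key and has mean zero and covariance at most $I$.

Set $\Gamma=\sum_{j<J}(ty)^j$. Up to terms $O(\delta)+o_p(1)$, we therefore have in state $m$

$$
\frac{\mathrm{MSE}(m)}{Td_0}=1+\frac{t\,\Gamma}{1+y},\qquad
\frac{\mathrm{MSE}(\bar m)}{Td_0}=(1-t)\Gamma+(ty)^J+\frac{ty^2\,\Gamma}{1+y}.
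$$

In each expression the last term is variance and the rest is squared bias. Letting $\delta\to0$ and then $J\to\infty$ shows that

$$
\rho\ge\frac{1-ty+t/(1+y)}{1-t+ty^2/(1+y)}.
$$

As $t\uparrow h(1+y)$, the right side tends to (14). ■

### 8.6 Proof of Theorem 4

Set $\theta=0$ for CCV and $\theta=1$ for $\mathrm{CCV}^+$, and define

$$
f(x)=\frac{1+\theta x^2}{(1-x)^2},\qquad\alpha(x)=1-(1-\theta)x .
$$

We must show that $\rho=f(h)/\alpha(h)$.

Omit the index $m$. Since $\widetilde u_g-\widehat u_g=P_g\widetilde u_g$, the criterion equals $Y'WY$ with $W=Mf(D)M$. Thus $M\le W\le f(h)M$. Writing $P_{gj}$ for the blocks of $P$, the $g$th diagonal block of $W-I$ is

$$
\theta P_g^2+\sum_{j\ne g}P_{gj}f(P_j)P_{jg}.\tag{16}
$$

Idempotence gives $\sum_{j\ne g}P_{gj}P_{jg}=P_g-P_g^2$. Hence (16) lies between $\alpha(h)P_g$ and $f(h)P_g$. Lemma 5 gives the upper bound.

For the lower bound, take a positive rational $t<h$. Let $\Pi$ be a projection with constant diagonal $t$, and let $v$ be a unit vector with $\Pi v=0$. For $J$ large, let $x\in\mathbb R^{J+1}$ be the unit vector with first entry $\sqrt t$ and all other entries $\sqrt{(1-t)/J}$.

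Each copy has two parts, conformable with $\Pi$ and $x$. The clusters are single observations. The mean is $\sqrt b\,v$ on the first part and zero on the second. The first observation of the second part has variance one, and all others have variance $\delta$.

Model 1 applies $\Pi$ to the first part of each copy. Model 2 adds a regressor $x$ for the second part of each copy, and the single regressor $\mu$. The models are nested. Both have leverage below $h$ for large $T$, since the regressor $\mu$ adds at most $1/T$.

In the notation of Lemma 5, the following hold up to $O(\delta)$, with the last obtained from (16):

$$
\frac{\mathrm{MSE}(1)}T=b,\qquad\frac{c(1)}T=f(t)b,
$$

$$
\frac{\mathrm{MSE}(2)}T=t,\qquad\frac{c(2)}T=\theta t^2+t(1-t)f\!\left(\frac{1-t}J\right).
$$

The last expression tends to $t\alpha(t)$ as $J\to\infty$. Fix any $b>t\alpha(t)/f(t)$. For $J$ large and $\delta$ small, (12) shows that model 2 is selected with probability tending to one. Letting $\delta\to0$ gives $\rho\ge t/b$. Now let $b\downarrow t\alpha(t)/f(t)$ and $t\uparrow h$. ■

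### 8.7 Proof of Theorem 5

The $G$-cluster design in the proof of Theorem 2 is balanced when $a=1$. This gives the lower bound.

For the upper bound, set $h=1/G$, $c=2/(1-h)$, and $\beta=1+ch=(G+1)/(G-1)$. The score equals $Y'WY$ with $W=M(I+cD)M$, so $M\le W\le\beta M$.

Balance implies $P_jP_{jg}=hP_{jg}$ for all $j$ and $g$. Thus the eigenvalues of $P_g$ belong to $\{0,h\}$, and the $g$th diagonal block of $W$ is

$$
(I-P_g)^2(I+cP_g)+\beta(P_g-P_g^2)=I+P_g .
$$

The equality is checked at the two eigenvalues. Lemma 5 applies with $\alpha=1$. ■
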